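# Personalized Pricing and Buyer Manipulation: A Short Proof of the Two-Buyer Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who observes how two friends interact can use the first friend's purchase to set a price for the second, and the friends may keep quiet to prevent this. Lin, Duan, and Huang characterized the perfect Bayesian equilibrium (PBE) of this game in four parameter regions, for two buyers whose preferences are independent and equally likely to be high or low. We give a short, self-contained proof of their characterization. The seller's problem reduces to five regrets and the buyers' problem to one inequality. Together these give a single formula for the manipulation probability in all four regions. As in the original analysis, the two high-preference buyers manipulate with a common probability. Within this symmetric class, equilibrium play is unique, except on two boundary lines where the seller's mixing probabilities can vary. We show that neither qualification can be removed, by listing the boundary equilibria and the asymmetric ones. The known effects of manipulation on payoffs and revenue follow in a few lines.

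## I. Introduction

Friends tend to have similar tastes [1], so a record of who talks to whom is valuable to a seller. If two people often discuss a product and one of them pays a high price, the seller has reason to quote a high price to the other. Buyers who expect this may cut back their conversation, giving up some social benefit for the chance of a discount.

Lin, Duan, and Huang [2], [3] modeled this conflict as a dynamic Bayesian game with one seller and two buyers. Their main result, Propositions 1–4 of [2], gives the equilibrium in closed form. Depending on the parameters, the seller prices uniformly, personalizes against truthful buyers, personalizes against manipulating buyers, or randomizes between personalized and uniform prices.

The proof in [2, Appendix G] runs a two-period backward induction for each signal, updating the posterior after each purchase decision. It then overlays three threshold curves and examines the resulting regions and boundaries. Five cases are solved through payoff matrices, and the others are left to similar arguments. This suggests a first question.

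**Question 1.** *Can one argument produce all four regions and exclude every other candidate, without this enumeration?*

The analysis in [2] also assigns the same manipulation probability to both high-preference buyers, which raises a second question.

**Question 2.** *In exactly what sense is the equilibrium unique?*

We answer both questions for the model of that result: two buyers, binary preferences, and a uniform prior. Our contributions are the following.

- *A short proof of the full characterization:* We compare complete pricing plans by their regret. A symmetry argument leaves two plans at one signal and three at the other, with regrets affine in a single variable. The buyers care about the seller's strategy through only one number. Unless the seller simply prices low, this number jumps from at most $0$ to $1$ at a single threshold. Existence, uniqueness in the sense below, and the closed forms all come from that jump.

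- *The exact scope of uniqueness:* Among symmetric PBE, the buyers' strategy is always unique. The seller's play is unique except on the two lines identified in Theorem 1. Asymmetric PBE exist whenever the symmetric one involves manipulation. The word "unique" in [2] therefore needs both qualifications.

- *Short welfare proofs:* We recover the findings of [2] that manipulation can hurt buyers, that learning raises revenue by up to 25%, and that buyer awareness costs the seller at most $1/12$ of her revenue.

Section II discusses earlier work and Section III states the model. Section IV gives four reductions, which Section V combines into the main theorem. Section VI treats welfare, Section VII treats asymmetric play, and Section VIII concludes. Appendices A–D contain the entire proof of the main theorem.

## II. Related Work

The problem comes from the literature on price discrimination, while our tools come from decision theory and inspection games.

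### A. Price Discrimination with Strategic Buyers

Acquisti and Varian [4] studied prices conditioned on a buyer's own purchase history, and Conitzer et al. [5] let the buyer hide that history at a cost. Lin et al. [6] studied users who reduce their social activity to avoid being profiled. The closest work is [2], with its conference version [3], where the hidden information is the relation between two buyers' preferences.

The model, the formulas in each region, and the welfare findings listed above are due to [2]. Our Lemmas 1 and 2 are its Lemmas 4 and 3, which we reprove along the same lines. The seller's indifference thresholds also appear there, in Lemmas A1 and A2. What we replace is the derivation of those thresholds and the case analysis that follows it. We know of no proof of the characterization other than that of the original authors.

### B. Regret and Inspection Games

Measuring a decision by its shortfall from the full-information optimum goes back to Savage [7]. Bergemann and Schlag [8] applied this notion of regret to monopoly pricing. Those works minimize worst-case regret, whereas we use expected regret only as a way of counting revenue.

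Equilibria in which one side cheats just often enough to make the other indifferent are familiar from inspection games, surveyed by Avenhaus et al. [9]. Our proof shows that the pricing game has this familiar structure. It relies on no theorem from any of these papers.

## III. System Model

We restate the strategic-learning model of [2]. We refer to the seller as "she" and to a buyer as "he".

### A. Buyers' Social Interactions in Stage I

Buyers $i$ and $j$ have independent preferences $v_i,v_j$, each equal to $v_H$ or $v_L$ with probability $1/2$, where $0<v_L<v_H$. Both buyers know both preferences, and the seller knows only the prior. We call the pair *high*, *low*, or *mixed* according to their preferences.

The buyers simultaneously choose interaction frequencies $x_{ij},x_{ji}\in\{0,1\}$, and may randomize independently. Buyer $i$ receives the social utility

$$
u_i=\begin{cases}(1-l)\,x_{ij}+l\,x_{ji}, & v_i=v_j,\\ -(c-r)\,x_{ij}-r\,x_{ji}, & v_i\ne v_j,\end{cases}\tag{1}
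$$

where $0<l<1$ and $0<r<c$. Buyer $j$'s utility is symmetric. Equation (1) is Table I of [2] written as a formula.

### B. Seller's Pricing in Stage II

The seller observes the signal $\hat x=\min\{x_{ij},x_{ji}\}$. The buyers then arrive in uniformly random order, and $v_t$ denotes the preference of the buyer in period $t\in\{1,2\}$. He is offered a price $p_t$, and his purchase decision is $a_t=\mathbf 1(v_t\ge p_t)$.

The price $p_1$ may depend on $\hat x$, and $p_2$ may depend on $(\hat x,p_1,a_1)$. Both may be random. The seller maximizes the expectation of $p_1a_1+p_2a_2$. Each buyer maximizes the expectation of his social utility plus his purchase surplus $\max\{v_t-p_t,0\}$.

### C. Equilibrium and Notation

In a PBE, each player's continuation strategy is optimal at every information set, and beliefs obey Bayes' rule wherever it applies. We identify PBE that differ only at Stage II histories of probability zero.

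Let $q_i$ and $q_j$ be the probabilities with which the members of a high pair choose frequency $1$. A PBE is *symmetric* if $q_i=q_j=q$, as in [2, Definition 1]. Its *manipulation probability* is $\rho=1-q$. We write

$$
\Delta=v_H-v_L,\qquad \theta=\frac{v_L}{\Delta},\qquad \kappa=\frac{2(1-l)}{\Delta},\qquad s=q_iq_j .
$$

Thus $s$ is the probability that a high pair sends signal $1$. In units of $\Delta$, the number $\theta$ is the cost of losing a low-preference buyer, and $\kappa/2$ is a buyer's social cost of keeping quiet with a like-minded friend.

## IV. Reduction of the Equilibrium Space

We first isolate the high pair as the only source of manipulation. We then reduce its problem to one inequality and the seller's problem to one table.

### A. Binary Prices and Truthful Buyers

**Lemma 1.** *In every PBE, and at every information set, the seller charges $v_L$ or $v_H$.*

**Lemma 2.** *In every PBE, both members of a low pair choose frequency $1$, and both members of a mixed pair choose frequency $0$. These choices are best responses to any pricing strategy with prices in $\{v_L,v_H\}$.*

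A low-preference buyer has no surplus to protect. In a mixed pair, his silence fixes the signal for his friend as well.

### B. The High Pair's Incentive

Fix a pricing strategy with prices in $\{v_L,v_H\}$. Let $S_x\in[0,2]$ be the expected total purchase surplus of a high pair at signal $x$, in units of $\Delta$. The pair's *gain from hiding* is

$$
g=S_0-S_1 .
$$

**Lemma 3.** *In a high pair, buyer $i$'s payoff from frequency $1$ minus his payoff from frequency $0$ equals $\frac{\Delta}{2}(\kappa-q_jg)$. Hence $q_i=q_j=q$ are mutual best responses if and only if*

$$
qg\le\kappa,\quad\text{with equality if } q<1. \tag{2}
$$

Since $\kappa>0$, condition (2) forces $q>0$. It also forces $q=1$ whenever $g\le0$.

### C. The Seller's Regret

A *plan* at a given signal specifies $p_1$, and $p_2$ as a function of $a_1$. Three plans matter:

- the low uniform plan $\mathsf U_L$, with $p_1=p_2=v_L$;
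- the high uniform plan $\mathsf U_H$, with $p_1=p_2=v_H$;
- the personalized plan $\mathsf P$, with $p_1=v_H$, followed by $p_2=v_H$ if $a_1=\hat x$ and $p_2=v_L$ otherwise.

Plan $\mathsf P$ tests the first buyer and takes the signal at face value.

The seller's *regret* is $v_1+v_2$ minus her revenue, in units of $\Delta$. With binary prices, it comes from only two mistakes. Underpricing a high-preference buyer costs $1$, and overpricing a low-preference buyer costs $\theta$. The *weighted regret* of a plan at signal $x$ is $4\,\mathbb E[\text{regret}\cdot\mathbf 1(\hat x=x)]$.

**Table I. The seller's candidate plans**

| Signal | Plan | Weighted regret | High pair's surplus (units of $\Delta$) |
|:-:|:-:|:-:|:-:|
| $1$ | $\mathsf U_L$ | $2s$ | $2$ |
| $1$ | $\mathsf P$ | $\theta$ | $0$ |
| $0$ | $\mathsf U_L$ | $4-2s$ | $2$ |
| $0$ | $\mathsf P$ | $\theta+1-s$ | $1$ |
| $0$ | $\mathsf U_H$ | $2\theta$ | $0$ |

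**Lemma 4.** *Suppose that low and mixed pairs act as in Lemma 2 and that $s>0$. Then the plans in Table I have the stated regrets and surpluses. At each signal, the seller's best responses are exactly the mixtures of the listed plans with least weighted regret.*

## V. PBE Analysis

Table I shows that $\mathsf P$ is at least as good as $\mathsf U_L$ at signal $1$ when $s\ge\theta/2$. It is at least as good as $\mathsf U_H$ at signal $0$ when $s\ge1-\theta$. Under symmetry $s=q^2$, so both hold exactly when $q$ is at least

$$
m=\sqrt{\max\{\theta/2,\;1-\theta\}} .
$$

Note that $m<1$ if and only if $\theta<2$.

**Theorem 1.** *For all parameters in Section III, a symmetric PBE exists. The symmetric PBE are exactly the following.*

- *In Stage I, low and mixed pairs act as in Lemma 2. Each member of a high pair chooses frequency $1$ with probability*

$$
q^*=1-\rho^*=\min\{1,\ \max\{\kappa,m\}\}. \tag{3}
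$$

- *In Stage II, the seller's pricing depends on $\theta$.*

  *(i) If $\theta>2$, she uses $\mathsf U_L$ at both signals.*

  *(ii) If $\theta=2$, she uses a mixture of $\mathsf U_L$ and $\mathsf P$ at each signal, subject only to $g\le\kappa$.*

  *(iii) If $\theta<2$, she uses $\mathsf U_L$ with probability $\beta$ at signal $1$, uses $\mathsf U_H$ with probability $\gamma$ at signal $0$, and uses $\mathsf P$ otherwise. Here*

$$
2\beta+\gamma=\max\Big\{0,\ 1-\frac{\kappa}{m}\Big\},\qquad \gamma=0\ \text{ if }\theta>\tfrac23,\qquad \beta=0\ \text{ if }\theta<\tfrac23 . \tag{4}
$$

*In particular, the symmetric PBE is unique unless $\theta=2$, or $\theta=2/3$ and $\kappa<m$. In those cases only the seller's mixing probabilities vary.*

Formula (3) has a direct reading. Against a seller who always personalizes, a high pair would choose $q=\min\{1,\kappa\}$. If $q$ fell below $m$, she would switch to a uniform price at one of the signals, and hiding would gain nothing. Manipulation therefore stops at $m$, where she randomizes just enough to keep the buyers indifferent.

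Substituting the definitions of $\theta$, $\kappa$, and $m$ gives Table II, whose rows are Propositions 1–4 of [2].

**Table II. Theorem 1 in the original parameters**

| Region of [2] | Condition | $\rho^*$ | Pricing |
|:--|:--|:--|:--|
| I | $\theta>2$ | $0$ | $\mathsf U_L$ |
| II | $\theta<2,\ \kappa\ge1$ | $0$ | $\mathsf P$ |
| III | $m\le\kappa<1$ | $1-\frac{2(1-l)}{\Delta}$ | $\mathsf P$ |
| IV, Case 1 | $\kappa<m,\ \frac23<\theta<2$ | $1-\sqrt{\frac{v_L}{2\Delta}}$ | $\beta=\frac12-\frac{\sqrt2(1-l)}{\sqrt{v_L\Delta}},\ \gamma=0$ |
| IV, Case 2 | $\kappa<m,\ \theta<\frac23$ | $1-\sqrt{\frac{v_H-2v_L}{\Delta}}$ | $\gamma=1-\frac{2(1-l)}{\sqrt{\Delta(v_H-2v_L)}},\ \beta=0$ |

The boundaries also agree with [2, Fig. 2]. The equations $\theta=2$, $\kappa=1$, $\kappa^2=\theta/2$, and $\kappa^2=1-\theta$ read, in order,

$$
v_L=\tfrac23v_H,\qquad \Delta=2(1-l),\qquad v_L\Delta=8(1-l)^2,\qquad \Delta(v_H-2v_L)=4(1-l)^2 .
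$$

The line $\theta=2/3$ is $v_L=2v_H/5$. In both exceptional cases of Theorem 1, the profiles given in [2] are equilibria, but they belong to a continuum of equilibria.

## VI. Impact of Manipulation

We compare the symmetric PBE with the two benchmarks of [2]. Under *no learning*, the seller does not see the signal. Preferences are independent, so she earns $\Pi^0=\max\{v_H,2v_L\}$. Under *undisclosed learning*, she sees the signal but buyers maximize only (1), so $s=1$. By Table I, she then earns $\Pi^1=\max\{v_H+v_L/2,\ 2v_L\}$, and she uses $\mathsf P$ if $\theta<2$.

### A. Buyer Payoffs

**Proposition 1.** *In a symmetric PBE with $q=q^*<1$, a buyer's ex ante payoff minus his payoff under undisclosed learning equals*

$$
\frac14\left[\frac{(1-q)(1-l-lq)}{q}+\beta\Delta\right]. \tag{5}
$$

*This is positive if $l\le1/2$. In Region III, it is negative exactly when $\Delta<2l$, which holds in part of that region for every $l>1/2$.*

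This recovers Proposition 5 of [2]. A buyer who keeps quiet ignores the loss $l$ that he imposes on his friend, and that loss can outweigh the discount.

### B. Seller Revenue

**Proposition 2.** *Let $\Pi$ be the seller's expected revenue in a symmetric PBE. If $\theta\ge2$, then $\Pi=\Pi^0=\Pi^1$. If $\theta<2$, then*

$$
\Pi=\Pi^1-\frac{\Delta}{4}\big(1-(q^*)^2\big),\qquad \Pi^0<\Pi\le\tfrac54\Pi^0,\qquad \tfrac{11}{12}\Pi^1\le\Pi\le\Pi^1 . \tag{6}
$$

*The constants $5/4$ and $11/12$ are attained.*

This recovers Propositions 6 and 7 of [2]. One formula covers Regions II–IV because $\mathsf P$ remains optimal even when the seller randomizes.

## VII. Extension to Asymmetric Manipulation

The text before Definition 1 of [2] asserts that the members of a high pair must use the same probability. Lemmas 3 and 4 show that other equilibria exist.

**Proposition 3.** *A PBE with $q_i>q_j$ exists if and only if $\theta<2$ and $\kappa\le1$. These PBE are exactly the following, with low and mixed pairs acting as in Lemma 2.*

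- *In Stage I, $q_i=1$. If $\kappa<1$, then $q_j=m^2$. If $\kappa=1$, then $q_j$ is any number in $[m^2,1)$.*
- *In Stage II, the seller prices as in Theorem 1(iii), with the first equation of (4) replaced by $2\beta+\gamma=1-\kappa$.*

For example, take $v_H=4$, $v_L=2$, and $l=1/2$. The symmetric PBE has $q^*=1/\sqrt2$. Another PBE has $q_i=1$, $q_j=1/2$, $\beta=1/4$, and $\gamma=0$.

Symmetry is therefore needed for uniqueness throughout Regions III and IV. If $\theta>2$, or if $\theta<2$ and $\kappa>1$, the equilibrium of Theorem 1 is unique among all PBE.

## VIII. Conclusion

The two-buyer equilibrium of Lin, Duan, and Huang follows from one incentive inequality and a five-row regret table. Its four regions are the branches of formula (3). The same two tools determine where uniqueness fails and give the welfare comparisons. We have not treated the multi-buyer networks or the other model extensions of [2]. Whether regret counting also simplifies those models is a natural next question.

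## Appendix A. Proof of Lemmas 1 and 2

Fix any information set and any belief. A price that is surely refused earns nothing and reveals nothing, so $v_L$ is strictly better. Any other price outside $\{v_L,v_H\}$ can be raised to the next of these two values, keeping the continuation prices. This changes no purchase decision and strictly increases expected revenue. Lemma 1 follows.

With such prices, a low-preference buyer always has zero purchase surplus, so he maximizes (1). He therefore chooses $1$ in a low pair, because $1-l>0$, and $0$ in a mixed pair, because $c-r>0$. In a mixed pair, the signal is then $0$ whatever the high-preference buyer does. That buyer thus also maximizes (1) and chooses $0$. ∎

## Appendix B. Proof of Lemma 3

Choosing $1$ instead of $0$ raises buyer $i$'s social utility by $1-l=\kappa\Delta/2$. It changes the signal from $0$ to $1$ exactly when $j$ chooses $1$, which has probability $q_j$. Since the arrival order is uniform, $i$ expects half of the pair's surplus, so this change costs him $g\Delta/2$. His net gain is $\frac\Delta2(\kappa-q_jg)$.

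Thus $q=1$ is a mutual best response exactly when $g\le\kappa$, and $q\in(0,1)$ is one exactly when $qg=\kappa$. Since $\kappa>0$, the value $q=0$ is never a mutual best response, and it also violates (2). ∎

## Appendix C. Proof of Lemma 4

Write $HL$ for $(v_1,v_2)=(v_H,v_L)$, and so on. Four times the joint probabilities of the signal and the preferences are

$$
\hat x=1:\quad HH\mapsto s,\ \ LL\mapsto1;\qquad\qquad \hat x=0:\quad HH\mapsto1-s,\ \ HL\mapsto1,\ \ LH\mapsto1 .
$$

At each signal, maximizing revenue is the same as minimizing regret under these weights. By the argument of Appendix A, only binary prices can be optimal.

*Only the listed plans can be optimal.* Suppose $p_1=v_H$. Then $a_1$ reveals $v_1$, and $(\hat x,v_1)$ determines $v_2$ except possibly when $\hat x=0$ and $v_1=v_H$. The other three values of $(\hat x,v_1)$ have positive weight, so an optimal plan charges $p_2=v_2$ there. This leaves $\mathsf P$ at signal $1$, and $\mathsf P$ or $\mathsf U_H$ at signal $0$.

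Suppose $p_1=v_L$. The first buyer always buys, so the plan is $\mathsf U_L$ or the fixed sequence $(v_L,v_H)$. The weights are symmetric in $v_1$ and $v_2$, so this sequence earns the same as the fixed sequence $(v_H,v_L)$. We have just shown that the latter is not optimal.

*The entries of the table.* Plan $\mathsf U_L$ underprices every high-preference buyer, which costs $2s$ at signal $1$ and $2(1-s)+2$ at signal $0$. Plan $\mathsf U_H$ overprices one buyer in each of $HL$ and $LH$, which costs $2\theta$. Plan $\mathsf P$ overprices the first buyer in $LL$ and in $LH$, which costs $\theta$ at each signal. At signal $0$ it also underprices the second buyer in $HH$, which costs $1-s$. The last column counts the underpriced buyers in $HH$. ∎

## Appendix D. Proof of Theorem 1

### Step 1: The equilibrium conditions

By Lemmas 1–4, a symmetric PBE satisfies (2) and uses only least-regret plans for $s=q^2>0$.

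Conversely, these conditions and the choices in Lemma 2 define a PBE. Both signals have positive probability, so Bayes' rule gives the beliefs on the path of play. At each second-period history off the path, take the Bayes belief if it is defined and any belief otherwise, together with an optimal price. No buyer deviation reaches such a history, because at each signal both responses to $p_1=v_H$ have positive probability, and $p_1=v_L$ is never refused.

### Step 2: The solution for $\theta\ge2$

If $q<1$, then $2s<\theta$, so the seller uses $\mathsf U_L$ at signal $1$. Then $S_1=2$ and $g\le0$, contradicting (2). Hence $q=1$, which agrees with (3) because $m\ge1$.

At $s=1$, plans $\mathsf U_L$ and $\mathsf P$ have weighted regrets $2$ and $\theta$ at both signals, and $\mathsf U_H$ is worse than $\mathsf P$. If $\theta>2$, the seller must use $\mathsf U_L$ at both signals, and then $g=0$ satisfies (2). If $\theta=2$, she may mix $\mathsf U_L$ and $\mathsf P$ freely, and (2) reads $g\le\kappa$. This holds, for instance, whenever she uses $\mathsf U_L$ at signal $1$. This proves (i) and (ii).

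### Step 3: The solution for $\theta<2$

At signal $0$, the weighted regret of $\mathsf U_L$ exceeds that of $\mathsf P$ by $3-s-\theta>0$. The seller's strategy is therefore described by $\beta$ and $\gamma$ as in (iii). Table I gives

$$
g=1-2\beta-\gamma,\qquad
\beta=\begin{cases}1,& s<\theta/2,\\ 0,& s>\theta/2,\end{cases}\qquad
\gamma=\begin{cases}1,& s<1-\theta,\\ 0,& s>1-\theta,\end{cases}\tag{7}
$$

where each probability is unrestricted at its own threshold. The larger threshold is $m^2<1$.

- If $q<m$, then $\beta=1$ or $\gamma=1$. Hence $g\le0$, and (2) fails.
- If $q>m$, then $\beta=\gamma=0$ and $g=1$, so (2) says $q=\min\{1,\kappa\}$. This value exceeds $m$ exactly when $\kappa>m$.
- If $q=m$, then (2) says $2\beta+\gamma=1-\kappa/m$. The only further restriction from (7) is that $\gamma=0$ if $\theta>2/3$ and $\beta=0$ if $\theta<2/3$. A solution in probabilities exists exactly when $\kappa\le m$.

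Exactly one of the last two alternatives is feasible, and it gives (3) and (4). Finally, (4) determines $(\beta,\gamma)$ uniquely unless $\theta=2/3$ and $\kappa<m$. ∎

## Appendix E. Proof of Proposition 1

Since $q<1$, we have $\theta<2$. Members of low and mixed pairs have zero purchase surplus and the same social utility in the equilibrium and in the benchmark. A high pair occurs with probability $1/4$, and each member receives $1$ in the benchmark.

In equilibrium, such a buyer is indifferent between the two frequencies, so he receives his payoff from frequency $0$. By (2) and (7), $1-\gamma=\kappa/q+2\beta$. His payoff is therefore

$$
lq+\frac{\Delta}{2}(1-\gamma)=lq+\frac{1-l}{q}+\beta\Delta .
$$

Subtracting $1$ and dividing by $4$ gives (5). If $l\le1/2$, then $1-l-lq>0$, so (5) is positive.

In Region III, $\beta=0$ and $q=\kappa$, so (5) has the sign of $1-l-l\kappa=(1-l)(1-2l/\Delta)$. For $l>1/2$, taking $\theta=1$ and $\Delta$ slightly above $2(1-l)$ gives a point of Region III with $\Delta<2l$. ∎

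## Appendix F. Proof of Proposition 2

Expected revenue is $v_H+v_L$ minus $\Delta/4$ times the sum of the least weighted regrets at the two signals. If $\theta\ge2$, then $s=1$, and all three revenues equal $2v_L$.

Let $\theta<2$. Since $s\ge m^2$, plan $\mathsf P$ is optimal at both signals. Hence

$$
\Pi=v_H+v_L-\tfrac{\Delta}{4}(2\theta+1-s)=\Pi^1-\tfrac\Delta4(1-s),\qquad 0\le1-s\le\min\{\theta,\ 1-\theta/2\}.
$$

A minimum is at most any weighted average, so

$$
1-s\le\tfrac23\theta+\tfrac13\big(1-\tfrac\theta2\big)=\tfrac13\big(1+\tfrac32\theta\big)=\frac{\Pi^1}{3\Delta}.
$$

Thus $\Pi\ge\frac{11}{12}\Pi^1$, with equality when $\theta=2/3$ and $\kappa\le m$.

Next, $\Pi^1-\Pi^0=\Delta\min\{\theta/2,\ 1-\theta/2\}$. This is positive and at least twice $\Pi^1-\Pi$, so $\Pi>\Pi^0$. Finally, $\Pi\le v_H+\frac14(2v_L)\le\frac54\Pi^0$, with equality when $\theta=1$ and $\kappa\ge1$. ∎

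## Appendix G. Proof of Proposition 3

Consider a PBE with $q_i>q_j$. Since $q_j<1$, Lemma 3 gives $q_ig\ge\kappa$, so $g>0$.

If $q_j=0$, only low pairs would send signal $1$. The seller would then use $\mathsf U_L$ at that signal, giving $g\le0$. Hence $0<q_j<1$, and buyer $j$'s indifference gives $q_ig=\kappa$. It follows that $q_jg<\kappa$, so $q_i=1$ and $g=\kappa$. Conversely, if $q_i=1$, $0<q_j<1$, and $g=\kappa$, then both buyers are best responding by Lemma 3.

It remains to find the values $s=q_j\in(0,1)$ and the best responses of the seller for which $g=\kappa$. If $\theta\ge2$, then $2s<\theta$ forces $g\le0$, so there are none. If $\theta<2$, then (7) applies, because its derivation used only Lemma 4. There are three possibilities.

- If $s<m^2$, then $g\le0$, so there is no solution.
- If $s>m^2$, then $\beta=\gamma=0$ and $g=1$, which is a solution exactly when $\kappa=1$.
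- If $s=m^2$, we need $2\beta+\gamma=1-\kappa$, with $\gamma=0$ if $\theta>2/3$ and $\beta=0$ if $\theta<2/3$. This is solvable exactly when $\kappa\le1$.

Each solution extends to a PBE as in Step 1 of Appendix D. ∎
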